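# The Rounds vs Queries Trade-off for Noisy OR, to Within o(n)

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an additive $o(n)$, the number of queries that an $r$-round noisy decision tree needs to compute OR of $n$ bits. This holds for every $r\ge2$ and every fixed noise rate and error probability. The trade-off of Goyal and Saks was previously known only up to a constant factor. Our result also covers the range of linear query complexity: coming within $\eta n$ of the fully adaptive optimum takes $\log^*n+\Theta(\log(1/\eta))$ rounds. For vanishing error, we find the leading constant of the trade-off for all symmetric functions that change value only within $o(n)$ of the extreme weights.

## 1 Introduction

An algorithm that reads its input through noise can repeat all of its questions, or it can wait for the answers and repeat only the doubtful ones. The first choice costs queries and the second costs rounds. We find the rate of exchange between these two resources in the noisy decision tree model of Feige et al. [6].

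### 1.1 The OR Function

Each query to an input bit is answered incorrectly with probability $\varepsilon\in(0,1/2)$, independently of the other queries. An $r$-round algorithm asks its queries in at most $r$ batches. It may be randomized, and must err with probability at most $\delta\in(0,1/2)$ on every input. Let $Q_r(n)$ be the optimal expected number of queries for OR, on the worst input. Let $Q_r^{\max}(n)$ be the optimum when the bound must hold in every execution.

Put $L_0(y)=y$ and $L_{t+1}(y)=\max\{1,\ln L_t(y)\}$. We abbreviate $L_t(n)$ to $L_t$, and let $\log^*n$ be the first $t$ with $L_t=1$.

Feige et al. [6] computed OR with $O(n)$ queries, and Newman [12] did so in $O(\log^*n)$ rounds. For $\delta=1/3$, Goyal and Saks [7] proved that $Q_r(n)\ge10^{-3}n\log^{(r)}_{1/\varepsilon}n$ when $r\le\frac12\log^*_{1/\varepsilon}n$. Their journal version gives a bound of this order for $r\le\log^*n-O(1)$. Cohen-Addad et al. [5] proved trade-offs for MAX that are tight up to an additive constant in the number of rounds. Agarwal et al. [1] obtained iterated-logarithm trade-offs for finding the most biased coins. None of these results determines a leading constant.

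Leading constants are known when the rounds are unrestricted and $\delta\to0$. Zhu et al. [17] showed that OR then takes $(1+o(1))n\ln(1/\delta)/D$ queries. Here and below,

$$\rho=\frac{\varepsilon}{1-\varepsilon},\quad \Delta=1-2\varepsilon,\quad \lambda=\ln\frac1\rho,\quad D=\Delta\lambda,\quad \sigma^2=\frac{4\varepsilon(1-\varepsilon)\lambda}{\Delta},\quad \gamma=\frac{\delta}{1-\delta}.$$

We express the trade-off through a problem about a single bit. A *test* is a possibly randomized algorithm that queries one bit and then accepts or rejects. Let $q$ be its expected number of queries when the bit is 0, $\alpha$ its probability of accepting a 0, and $\beta$ its probability of rejecting a 1. Define

$$H_r(y)=\inf\{q+y\alpha:\ r\text{-round tests with }\beta\le\gamma\}.$$

Section 2 gives a one-dimensional recursion for $H_r$. Two further quantities describe it explicitly. The first is

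$$F(y)=\min_{0\le j\le m}\ \frac{m+y\Pr[\mathrm{Bin}(m,\varepsilon)\ge j]}{\Pr[\mathrm{Bin}(m,1-\varepsilon)\ge j]},$$

where $m$ and $j$ both range over integers. Its $r$-fold iterate is $F^{(r)}$. The second is

$$\kappa=\frac{1-\delta}{\Delta}\left(j_0+\frac{\rho^{j_0}-\gamma}{\rho^{j_0}-\rho^{j_0+1}}\right),$$

where $j_0$ is the integer with $\rho^{j_0+1}<\gamma\le\rho^{j_0}$.

**THEOREM 1.1.** *Fix $\varepsilon,\delta\in(0,1/2)$ and let $\nu_n=(\ln\ln n)^2/\ln n$. The following hold for all large $n$, with constants depending only on $\varepsilon$ and $\delta$.*

*(a) For every $r\ge2$,*
$$Q_r(n)=(1-\delta)nH_r(n)+O(n\nu_n),\qquad Q_r^{\max}(n)=nH_r(n)+O(n\nu_n).$$

*(b) For every $r\ge2$,*
$$Q_r(n)=(1-2\delta)\,nF^{(r)}(n)+O\big(nL_{r-1}^{-1/4}\big).$$
*For every $r\ge1$,*
$$Q_r(n)=\frac{(1-2\delta)n}{D}\Big(L_r+\sigma\sqrt{L_r\ln L_r}+O\big(\sqrt{L_r}\big)\Big).$$

*(c) There is a constant $C$ such that, for every $r=\log^*n+s$ with $s\ge0$,*
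$$C^{-1}e^{-Cs}-C\nu_n\ \le\ \frac{Q_r(n)}n-\kappa\ \le\ Ce^{-s/C}+C\nu_n.$$

Part (a) gives the whole curve for $r\ge2$ to within $o(1)$ queries per variable. Parts (b) and (c) give explicit formulas of this accuracy whenever $|r-\log^*n|\to\infty$.

By (c), the optimum with unrestricted rounds is $\kappa n+o(n)$. For example, $\kappa=(1-2\delta)(1-\varepsilon)/(1-2\varepsilon)^2$ when $\varepsilon<\delta$. For small fixed $\eta$ and large $n$, exactly $\log^*n+\Theta(\log(1/\eta))$ rounds are needed to come within $\eta n$ of this optimum.

Goyal and Saks eliminate a round by revealing variables until the remaining ones look alike, which loses constant factors. We instead give each variable a potential, equal to the optimal cost of testing it in the rounds that remain. A round lowers the expected total potential by at most the number of queries it makes. The main point is that the accumulated fluctuation has a variance bound independent of $r$. We can therefore restrict the resulting inequality to the executions that output 0.

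Several ingredients have precedents. Backward induction for tests goes back to Arrow et al. [2], and separating coordinates by a Lagrange multiplier is in the spirit of Whittle [15]. Our algorithms use successive elimination as in [7, 11, 12], and a random walk with a rejecting barrier as in [3, 4]. Stopping at time zero with constant probability, and the resulting term of order $\sqrt{L\ln L}$, are familiar from variable-length coding [13, 16].

### 1.2 Symmetric Functions

For a nonconstant symmetric function $f$, let $k$ be the least integer such that $f$ is constant on the weights $k,\dots,n-k$. With unrestricted rounds, $\delta\to0$ and $k=o(n)$, Wang et al. [14] showed that the threshold-$k$ function takes $(1+o(1))n\ln(k/\delta)/D$ queries. Gu, Li and Xu [8, 9] study larger thresholds and general lower bounds, also with unrestricted rounds.

Let $d(\cdot\|\cdot)$ be binary relative entropy in nats, and put

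$$\Gamma(a,b)=\inf_{\varepsilon<\theta<1-\varepsilon}\max\left\{\frac a{d(\theta\|\varepsilon)},\frac b{d(\theta\|1-\varepsilon)}\right\}.$$

This function describes the classical trade-off between the two error exponents of a test with a fixed sample size [10].

**THEOREM 1.2.** *Fix $\varepsilon$. Let $f$, $\delta$ and $r\ge2$ depend on $n$, with $k=o(n)$ and $\delta\to0$. The $r$-round query complexity of $f$ with error $\delta$, whether expected or worst case, is*
$$(1+o(1))\,n\,\Gamma\big(L_r,\ \ln(k/\delta)\big).$$

We have $\Gamma(0,b)=b/D$, and $\Gamma(a,b)>b/D$ for $a>0$. So $r$ rounds achieve the fully adaptive constant if and only if $L_r=o(\ln(k/\delta))$.

Section 2 collects facts about tests, and Section 3 proves the round elimination lemma. Theorem 1.1 is proved in Section 4 and Theorem 1.2 in Section 5. Section 6 lists what remains open.

## 2 Preliminaries

A *transcript* consists of the algorithm's coins and all the answers it receives. Define

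$$\Lambda_i=\rho^{(\text{number of answers 0 about }x_i)-(\text{number of answers 1 about }x_i)}.$$

The law of the transcript on input $x$ has density $\prod_{i:x_i=1}\Lambda_i$ with respect to its law on input 0. In particular, if $x_i=0$, then for every event $B$,

$$\mathbb E_x[\Lambda_i;B]=\Pr\nolimits_{x+e_i}[B],\qquad\text{and hence}\qquad \mathbb E_x\Lambda_i=1.\tag{1}$$

For a single bit, we write $P_0,P_1$ for the two laws and $E_0$ for expectation under $P_0$. Let $Z_m$ be the likelihood ratio of $m$ fresh answers. A *threshold event* has the form "at least $j$ of the $m$ answers are 1". For $y\ge1$ and $\ell\ge0$, define

$$U_0^y(\ell)=\min\{\ell,y\},\qquad U_{t+1}^y(\ell)=\min_{m\ge0}\big\{m+E_0U_t^y(\ell Z_m)\big\}.\tag{2}$$

The choice $m=0$ shows that $0\le U_{t+1}^y(\ell)\le U_t^y(\ell)\le\min\{\ell,y\}$.

**LEMMA 2.1.** *The minimum of $q+y\alpha+c\beta$ over $r$-round tests is $U_r^y(c)$. It is attained by a deterministic test that accepts exactly when its likelihood ratio $\Lambda$ satisfies $c\Lambda\ge y$. Moreover,*
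$$H_r(y)=\max_{c\ge0}\{U_r^y(c)-\gamma c\}.\tag{3}$$

*Proof.* By (1), the objective equals $q+E_0[y\mathbf 1_{\rm accept}+c\Lambda\mathbf 1_{\rm reject}]$. The best final decision therefore costs $\min\{c\Lambda,y\}$, and backward induction gives (2).

Tests can be mixed, so the achievable pairs $(q+y\alpha,\beta)$ form a convex set. The test that always accepts has $\beta=0<\gamma$. Lagrange duality now gives (3), with the maximum attained. ∎

The next lemma is a version of Newman's algorithm [12].

**LEMMA 2.2.** *For $y,b\ge1$ and $t\ge1$, there is a $t$-round test with*
$$q=O(b+L_t(y)),\qquad\alpha\le e^{-b}/y,\qquad\beta\le e^{-b}$$
*that never makes more than $O(b+L_1(y))$ queries. The constants depend only on $\varepsilon$.*

*Proof.* Write $l_i=L_i(y)$. If $l_i\le b+2$ for some $1\le i<t$, replace $t$ by the least such $i$. Now $l_i>b+2$ and $l_{i+1}=\ln l_i\le l_i/2$ for $1\le i<t$.

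Run stages $i=t,t-1,\dots,1$. Stage $i$ takes the majority of $O(b+l_i)$ fresh answers, enough to be wrong with probability at most $e^{-b-2l_i}$. Reject at the first majority equal to 0, and accept if there is none.

Then $\beta\le e^{-b}\sum_ie^{-2l_i}\le e^{-b}$ and $\alpha\le e^{-b-2l_1}\le e^{-b}/y$. A stage $i<t$ costs $O(l_i)$ and is reached under $P_0$ with probability at most $e^{-2l_{i+1}}=l_i^{-2}$. Both query bounds follow by summing geometric series. ∎

Choose a constant $b$ with $e^{-b}\le\gamma/2$. If $c$ is a maximizer in (3), this test gives $0\le H_r(y)\le O(L_r(y))-\gamma c/2$. Hence

$$H_r(y)=O(L_r(y))\qquad\text{and}\qquad c=O(L_r(y)).\tag{4}$$

## 3 The round elimination lemma

The following lemma removes all the rounds of an arbitrary algorithm. The only loss is a single error term with small variance.

**LEMMA 3.1 (Round elimination).** *Run an $r$-round algorithm on an input $x$. Let $I=\{i:x_i=0\}$ have size $n'\ge1$, and let $N$ be the total number of queries. For all $c\ge0$ and $y\ge1$, there is a random variable $\xi$ such that, in every execution,*
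$$\frac N{n'}+\frac1{n'}\sum_{i\in I}\min\{c\Lambda_i,y\}\ \ge\ U_r^y(c)+\xi,$$
*and*
$$\mathbb E\xi^2\le\frac y{n'}\Big(\min\{c,y\}+\frac{2\,\mathbb EN}{n'}\Big).$$

*Proof.* Let $\mathcal F_t$ be generated by all the coins and the answers from the first $t$ rounds. Let $m_{i,t}$ be the number of queries to $x_i$ in round $t$. It is $\mathcal F_{t-1}$-measurable. Let $\Lambda_{i,t}$ be the value of $\Lambda_i$ after round $t$. For $i\in I$, put

$$u_{i,t}=U_{r-t}^y(c\Lambda_{i,t}),\qquad v_{i,t}=\mathbb E[u_{i,t}\mid\mathcal F_{t-1}],\qquad d_{i,t}=u_{i,t}-v_{i,t}.$$

By (2),
$$u_{i,t-1}\le m_{i,t}+v_{i,t}.\tag{5}$$
Summing over $i$ and $t$ gives the first claim, with $\xi=\frac1{n'}\sum_{i,t}d_{i,t}$.

The $d_{i,t}$ are pairwise orthogonal. For different $t$ they are martingale differences. For equal $t$ and different $i$ they are centered and independent given $\mathcal F_{t-1}$.

All the $u_{i,t}$ and $v_{i,t}$ lie in $[0,y]$, so (5) implies $u_{i,t-1}^2-v_{i,t}^2\le2ym_{i,t}$. Therefore

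$$\sum_t\mathbb Ed_{i,t}^2=\sum_t\big(\mathbb Eu_{i,t}^2-\mathbb Ev_{i,t}^2\big)\le\mathbb Eu_{i,r}^2+2y\sum_t\mathbb Em_{i,t}.$$

By (1), $\mathbb Eu_{i,r}^2\le y\,\mathbb Eu_{i,r}\le y\min\{c,y\}$. Summing over $i$ proves the second claim. ∎

We need two lower bounds on the potential. The first is useful when there are few rounds.

**LEMMA 3.2.** $U_t^y(\ell)\ge\min\{\ell,F^{(t)}(y)\}$.

*Proof.* The case $t=0$ is the definition. Assume the bound for $t$, and let $g=F^{(t)}(y)$. For any $m$, the event $G=\{\ell Z_m\ge g\}$ is empty or a threshold event. In either case $m+gP_0(G)\ge F(g)P_1(G)$. Thus

$$m+E_0U_t^y(\ell Z_m)\ \ge\ m+gP_0(G)+\ell P_1(G^c)\ \ge\ F(g)P_1(G)+\ell P_1(G^c).\tag{6}$$

The right side is at least $\min\{\ell,F(g)\}$. ∎

The second bound does not depend on the number of rounds. Put

$$w_j(\ell)=\frac j\Delta+\ell\rho^j,\qquad W(\ell)=\min_{j\ge0}w_j(\ell),\qquad c_0=\frac1{\Delta(1-\rho)}=\frac{1-\varepsilon}{\Delta^2}.$$

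Comparing consecutive terms shows that the minimum is attained at the least integer $j\ge0$ with $\ell\rho^j\le c_0$. In particular, $W(\ell)\ge\ln(\ell/c_0)/D$.

**LEMMA 3.3.** *For all $m$ and $t$,*
$$W(\ell)\le m+E_0W(\ell Z_m)\qquad\text{and}\qquad U_t^y(\ell)\ge W(\ell)-\rho^{\lfloor\Delta y\rfloor}\ell.$$

*Proof.* It suffices to prove the first inequality for $m=1$. Its right side is then $1+(1-\varepsilon)W(\ell\rho)+\varepsilon W(\ell/\rho)$.

If the least minimizing index at $\ell$ is $j\ge1$, the indices at $\ell\rho$ and $\ell/\rho$ are $j-1$ and $j+1$, and equality holds. Otherwise $\ell\le c_0$. Then $W(\ell)=\ell$, $W(\ell\rho)=\ell\rho$, and $W(\ell/\rho)$ is either $\ell/\rho$ or $1/\Delta+\ell$. The right side is accordingly $1+\ell$ or $\ell+\Delta(c_0-\ell)$. Both are at least $\ell$.

The second inequality holds at $t=0$ because $W\le w_0$ and $W\le w_{\lfloor\Delta y\rfloor}$. It passes through (2) by the first inequality and $E_0Z_m=1$. ∎

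## 4 Proof of the main theorem

We first reduce OR to testing one bit, and then evaluate $H_r$ on either side of $\log^*n$. Set $y_-=n/\ln^3n$ and $y_+=n\ln^3n$.

**LEMMA 4.1.** *For every $r\ge1$, both $Q_r(n)/((1-\delta)n)$ and $Q_r^{\max}(n)/n$ lie between*
$$H_r(y_-)-O(1/\ln n)\qquad\text{and}\qquad H_r(y_+)+O(1/\ln n).$$

*Proof. Lower bound.* Run an algorithm for OR on input 0. By (4), we may assume that $\mathbb EN=O(n\ln n)$. Let $c=O(\ln n)$ be a maximizer in (3) for $y_-$. Lemma 3.1 then gives $\mathbb E|\xi|=O(1/\ln n)$.

Let $B$ be the event that the output is 0, and let $p=\Pr[B]\ge1-\delta$. By (1), $\mathbb E[\Lambda_i;B]\le\delta\le p\gamma$ for every $i$. Integrating Lemma 3.1 over $B$ yields

$$\frac{\mathbb E[N;B]}n\ \ge\ p\big(U_r^{y_-}(c)-\gamma c\big)-\mathbb E|\xi|\ =\ pH_r(y_-)-O(1/\ln n).$$

Both lower bounds follow, since $\mathbb E[N;B]\le\min\{\mathbb EN,\ p\max N\}$.

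*Upper bound.* Take an $r$-round test with $\beta\le\gamma$ and $q+y_+\alpha\le H_r(y_+)+1/\ln n$. By (4), $n\alpha=O(\ln^{-2}n)$. Choose an odd $M=O(\ln n)$ such that the majority of $M$ answers is wrong with probability at most $n^{-2}$. Make two changes to the test.

1. If it is about to exceed $M$ queries, it brings its count to exactly $M$ and decides by majority. View its answers as a prefix of one independent sequence. Then this change adds at most $n^{-2}$ to each error probability.
2. With probability $\eta=K/\ln^2n$, it is replaced by the one-round majority test with $M$ queries. The constant $K$ is chosen below.

The new test satisfies
$$q'\le H_r(y_+)+O(K/\ln n),\qquad n\alpha'\le C_1/\ln^2n,\qquad\beta'\le(1-\eta)\gamma+n^{-2},$$
where $C_1$ does not depend on $K$.

Run independent copies on all the variables in parallel, and output 1 if any copy accepts. Also stop and output 1 if the next round would take the total above $n(q'+1/\ln n)$ queries. Otherwise output 0.

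On input 0, Chebyshev's inequality bounds the probability of stopping early by $M^2\ln^2n/n$. So the error on input 0 is at most $a=(C_1+1)/\ln^2n$. On any other input the error is at most $\beta'$.

Finally, with probability $\delta-a$, skip this procedure and output 1. The error on input 0 is now at most $\delta$. On other inputs it is at most
$$(1-\delta+a)\beta'\le\delta-\eta\delta+n^{-2}+a\le\delta,$$
if we take $K=(C_1+2)/\delta$. The algorithm never exceeds $n(q'+1/\ln n)$ queries, and its expected cost is at most $1-\delta+a$ times this number. ∎

**LEMMA 4.2.** *For every $r\ge2$, $H_r(y_+)\le H_r(y_-)+O(\nu_n)$.*

*Proof.* Let $c$ be a maximizer in (3) for $y_+$. Since $r\ge2$, (4) gives $c=O(\ln\ln n)$. Let $T$ be the test of Lemma 2.1 that attains $U_r^{y_-}(c)$. It has $q\le c$. It accepts only if $c\Lambda\ge y_-$, which requires at least $m_0=\lceil\ln n/(2\lambda)\rceil$ queries.

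In the round in which the count of $T$ first reaches $m_0$, ask $O(\ln\ln n)$ extra queries, enough for their majority to be wrong with probability at most $\ln^{-6}n$. Do not show these answers to $T$. Accept if $T$ accepts and this majority is 1.

The new test uses $r$ rounds and has $y_+\alpha'\le y_-\alpha$ and $\beta'\le\beta+\ln^{-6}n$. By Markov's inequality, $q'\le q+O(\ln\ln n)\,q/m_0=q+O(\nu_n)$. Hence $U_r^{y_+}(c)\le U_r^{y_-}(c)+O(\nu_n)$. Subtract $\gamma c$ and apply (3). ∎

**Proof of Theorem 1.1(a).** The function $H_r(y)$ is nondecreasing in $y$, and $y_-\le n\le y_+$. Combine Lemmas 4.1 and 4.2. ∎

For part (b) we need the growth rate of $F$.

**LEMMA 4.3.** *Let $L=\ln y$ be large. Then*
$$D\,F(y)=L+\sigma\sqrt{L\ln L}+O(\sqrt L).$$
*If $m$ and the threshold event $G$ attain $F(y)$, then $P_1(G)\ge1-O(L^{-1/3})$.*

*Proof.* Under $P_1$, the variable $S_m=\ln Z_m$ is a sum of $m$ independent terms $\pm\lambda$, each with mean $D$ and variance $\sigma^2D$. By the Berry–Esseen theorem, uniformly in $u$,
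$$P_1(S_m>u)=\Phi\Big(\frac{mD-u}{\sigma\sqrt{mD}}\Big)+O(m^{-1/2}),\tag{7}$$
where $\Phi$ is the standard normal distribution function.

For the upper bound, take $m=\lceil(L+\sigma\sqrt{L\ln L})/D\rceil$ and $G=\{S_m>L\}$. Markov's inequality gives $yP_0(G)\le1$. The argument $z$ of $\Phi$ in (7) is positive and satisfies $z^2=\ln L+o(1)$. So $P_1(G)=1-O(L^{-1/2})$, and $F(y)\le m+O(\sqrt L)$.

For the lower bound, let $(m,G)$ be a minimizer and put $p=P_1(G)$. Both $m$ and $yP_0(G)$ are at most $pF(y)=O(pL)$. With $L'=L-2\ln L$,
$$P_1(G\cap\{S_m\le L'\})\le e^{L'}P_0(G)=O(p/L).$$
Hence $P_1(S_m>L')\ge p(1-O(1/L))>0$, which forces $m\ge L'/\lambda$. It follows that $m=\Theta(L)$ and $p\ge m/F(y)=\Omega(1)$.

Let $z=(mD-L')/(\sigma\sqrt{mD})$. By (7), $p\le\Phi(z)+O(L^{-1/2})$, so $z\ge-O(1)$. Together with $m\le F(y)$, this gives
$$L-O(\sqrt L)\le mD\le L+O(\sqrt{L\ln L}).$$
The claim about $p$ now follows from $p\ge m/F(y)$. We also get $mD=L+\sigma z\sqrt L+O(\ln L)$. Therefore
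$$D\,F(y)\ \ge\ mD/p\ \ge\ mD+mD(1-p)\ \ge\ L+\sigma z\sqrt L+L\Phi(-z)-O(\sqrt L).$$
If $z\ge\sqrt{\ln L}-1$, we are done. Otherwise $L\Phi(-z)=\Omega\big(e^{\sqrt{\ln L}}\sqrt{L/\ln L}\big)$, which exceeds $\sigma\sqrt{L\ln L}$. Since $z\ge-O(1)$, the bound follows in this case too. ∎

Let $n^{1/5}\le y\le n^2$ and $g_t=F^{(t)}(y)$. For a sufficiently large constant $C_0$,

$$L_t/6\le Dg_t\le3L_t\qquad\text{whenever }t\ge1\text{ and }L_t\ge C_0.\tag{8}$$

For $t=1$ this follows from Lemma 4.3. If it holds for $t$ and $L_{t+1}\ge C_0$, then $\ln g_t=L_{t+1}+O(1)$, with a constant independent of $t$ and $C_0$. Lemma 4.3 then gives it for $t+1$.

The same step shows that, when $r\ge2$ and $L_r\ge C_0$,
$$Dg_r=L_r+\sigma\sqrt{L_r\ln L_r}+O(\sqrt{L_r}).\tag{9}$$
For $r=1$, (9) holds whenever $y_-\le y\le y_+$.

**Proof of Theorem 1.1(b).** First suppose that $L_r\ge C_0$, and let $y_-\le y\le y_+$. Taking $c=g_r$ in (3) and using Lemma 3.2 gives
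$$H_r(y)\ge(1-\gamma)g_r.$$

For the other direction, let $(m_t,G_t)$ attain $F(g_{t-1})$, and put $p_t=P_1(G_t)$. Run stages $t=r,\dots,1$. Stage $t$ makes $m_t$ fresh queries and rejects unless $G_t$ occurs. Accept if no stage rejects.

Let $h_t$ be the value of $q+y\alpha$ for the test consisting of stages $t,\dots,1$, with $h_0=y$. By induction,
$$h_t=m_t+P_0(G_t)h_{t-1}\le m_t+P_0(G_t)g_{t-1}=p_tg_t\le g_t.$$

The whole test accepts a 1 with probability $\pi=\prod_tp_t$. By Lemma 4.3 and (8), $1-p_t=O(L_t^{-1/3})$. The numbers $L_t$ at least double as $t$ decreases, so $\pi\ge1-\gamma$ if $C_0$ is large enough. Run the test with probability $(1-\gamma)/\pi$, and otherwise reject at once. This gives $\beta=\gamma$, and hence
$$H_r(y)\le\frac{(1-\gamma)g_r}{\prod_{t<r}p_t}.$$

For $r=1$ the two bounds on $H_r(y)$ agree. For $r\ge2$ they differ by $O(L_rL_{r-1}^{-1/3})=O(L_{r-1}^{-1/4})$, which also absorbs $\nu_n$. Since $(1-\delta)(1-\gamma)=1-2\delta$, both claims follow from part (a), Lemma 4.1 and (9).

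Now suppose that $L_r<C_0$. Then $L_{r-1}=O(1)$, and $Q_r(n)=O(n)$ by (a) and (4). Also $F^{(r)}(n)=O(1)$, by $F(y)\le y$ and (8) at the last $t$ with $L_t\ge C_0$. So the error terms absorb both claims. ∎

**Proof of Theorem 1.1(c).** Let $c^*=c_0\rho^{-j_0}$ and
$$h=\frac\kappa{1-\delta}=W(c^*)-\gamma c^*.$$
By part (a), it suffices to estimate $H_r(n)-h$.

*Upper bound.* Choose $J\in\{j_0,j_0+1\}$ at random so that $\mathbb E\rho^J=\gamma$. Then $\mathbb EJ/\Delta=h$. For the first $s$ rounds, ask one query per round. Reject as soon as the answers 0 outnumber the answers 1 by $J$, which is immediate if $J=0$.

By the gambler's ruin formulas, this phase has expected cost at most $h$ under $P_0$, and rejects with probability at most $\gamma$ under $P_1$. By the Chernoff bound, a 0 survives it with probability $O(e^{-\Omega(s)})$.

If the bit survives, apply Lemma 2.2 with $t=\log^*n$, $y=n$ and $b=s+1$. For every $c$, the combined test shows that
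$$U_r^n(c)-\gamma c\le h+O\big((s+1)e^{-\Omega(s)}\big)+(1+c)e^{-s}.$$
The maximizer in (3) is $O(1)$ by (4), so the upper bound follows.

*Lower bound.* Put $\eta=\rho^{\lfloor\Delta n\rfloor}$ and
$$X_t(\ell)=U_t^n(\ell)-W(\ell)+\eta\ell.$$
This function is nonincreasing in $t$, and is nonnegative by Lemma 3.3. If $m$ attains the minimum defining $U_{t+1}^n(\ell)$, then $m\le\ell$, and Lemma 3.3 gives
$$X_{t+1}(\ell)\ge E_0X_t(\ell Z_m).\tag{10}$$

Let $B=2c^*/\rho^3$, $\mathcal I=[c^*/\rho,B]$ and $\chi_t=\inf_{\ell\in\mathcal I}X_t(\ell)$. For $\ell\in\mathcal I$, at least one of $\ell\rho$ and $\ell/\rho$ lies in $\mathcal I$. Hence $P_0(\ell Z_m\in\mathcal I)\ge\varepsilon^m$, and (10) yields
$$\chi_{t+1}\ge\varepsilon^B\chi_t.$$

By (8), there is $t_0=\log^*n-O(1)$ with $F^{(t_0)}(n)\ge B$. Lemma 3.2 gives $U_{t_0}^n(\ell)=\ell$ on $\mathcal I$. On this interval, therefore,
$$X_{t_0}(\ell)\ge\ell-w_1(\ell)=(1-\rho)(\ell-c_0)=\Omega(1).$$
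So $\zeta=\min\{1,\varepsilon^B\chi_r\}$ satisfies $\zeta=\Omega(e^{-O(s)})$.

Take $c=c^*+\zeta\le2c^*$. We claim that
$$U_r^n(c)\ge W(c^*)+\zeta-\eta c.$$
This is clear if $U_r^n(c)=c$. Otherwise let $t\ge1$ be least with $U_t^n(c)=U_r^n(c)$. A minimizing $m$ for $U_t^n(c)$ satisfies $1\le m\le B$. A first answer of 1 moves $c$ into $\mathcal I$, so (10) gives
$$X_r(c)=X_t(c)\ge\varepsilon^B\chi_{t-1}\ge\zeta.$$
Since $W$ is nondecreasing, the claim follows.

By (3), $H_r(n)\ge h+(1-\gamma)\zeta-2\eta c^*$. The last term is exponentially small in $n$. ∎

## 5 Symmetric Functions

We now prove Theorem 1.2. Constants in this section do not depend on $\delta$. Put
$$a=L_r,\qquad b=\ln(k/\delta),\qquad s=a+b.$$
Both $b$ and $s$ tend to infinity.

The function $\Gamma$ is monotone and homogeneous of degree one, and $\Gamma(a,b)=\Theta(s)$. It is continuous on the closed quadrant: it is upper semicontinuous as an infimum of continuous functions, and lower semicontinuous by monotonicity and homogeneity. Passing to subsequences, we may assume that $a/s$ converges.

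**Upper bound.** Fix $\eta>0$. We compute $\min\{|x|,k\}$ with error $o(\delta)$. By the Chernoff bound, there is a threshold event on
$$m\le\Gamma(a+\eta s,b+\eta s)+2$$
answers that holds for a 0 with probability at most $e^{-a-\eta s}$ and fails for a 1 with probability at most $e^{-b-\eta s}$. In the first round, query every variable $m$ times, and keep those for which the event holds.

On each kept variable, run the test of Lemma 2.2 with $t=r-1$, $y=n$, and $2s$ in place of $b$. Each test makes at most $M=O(s+\ln n)$ queries. Report the smaller of $k$ and the number of accepted variables. If these tests would together exceed $\eta ns$ queries, stop and report $k$.

First ignore the query limit. Some 0 is accepted with probability at most $e^{-2s}=o(\delta)$. Among any fixed set of at most $k$ ones, some member is lost with probability at most $k(e^{-b-\eta s}+e^{-2s})=o(\delta)$.

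The limit can cause an error only when $|x|<k$. In that case the tests on ones use at most $kM=o(ns)$ queries, because $\ln n\le b+\ln(n/k)$ and $k=o(n)$. The costs for the zeros are independent and lie in $[0,M]$. Their total mean is
$$\mu\le ne^{-a-\eta s}\,O(s+e^a)=O(nse^{-\eta s}).$$
By the Chernoff bound, their sum exceeds $B=\eta ns/2$ with probability at most $(e\mu/B)^{B/M}$. This is $o(\delta)$, since $B/M\to\infty$.

Run the same procedure on the complemented answers in parallel, sharing the first round. We learn both $\min\{|x|,k\}$ and $\min\{n-|x|,k\}$, which determine $f(x)$. The total cost never exceeds $nm+2\eta ns$. Now let $\eta\to0$.

**Lower bound.** By complementing inputs or outputs, assume that $f$ is 0 on weight $k-1$ and 1 on weight $k$. We may assume that the algorithm has expected cost $O(ns)$ on every input.

Write $\mathbb E_{[j]}$ for expectation when the set $A$ of ones is a uniformly random $j$-set. Let $\tau=n/k$, and call $i$ *light* if $\Lambda_i\le\tau$. For a given transcript, define
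$$X(A)=|\{i\in A:i\text{ light}\}|,\qquad R(A)=\frac1\tau\sum_{i\notin A,\ i\text{ light}}\Lambda_i.$$
For any nonnegative function $\varphi$ of a $(j-1)$-set and the transcript, the density formula in Section 2 gives
$$\mathbb E_{[j]}\sum_{i\in A,\ i\text{ light}}\varphi(A\setminus\{i\})=\frac{j\tau}{n-j+1}\,\mathbb E_{[j-1]}\big[R(A)\varphi(A)\big].\tag{11}$$

Apply (11) first with $j=k$ and $\varphi=\mathbf 1_{\text{output }0}/(X+1)$. Its left side is at most $\delta$. Next apply it with $j=k-1$ and $\varphi=1/R$, taken to be 0 when $R=0$. For light $i\in A$ we have $0<R(A\setminus\{i\})\le R(A)+1$. The two applications give
$$\mathbb E_{[k-1]}\Big[\frac R{X+1};\text{ output }0\Big]\le\delta,\qquad\mathbb E_{[k-1]}\frac X{R+1}\le2.$$
The second inequality is trivial when $k=1$.

From now on the input is uniform of weight $k-1$. Let $K=\ln(1/\delta)$. By Markov's inequality, with probability $1-o(1)$ we have both $R\le K\delta(X+1)$ and $X\le K(R+1)$. Since $K^2\delta\to0$, these imply $R\le4K^2\delta$.

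Apply Lemma 3.1 to each input, with
$$n'=n-k+1,\qquad c=\frac{sk}{K^3\delta},\qquad y=s\tau^{1/4}.$$
With probability $1-o(1)$, the light zeros contribute at most $c\tau R/n'=O(s/K)$ to the left side of the lemma. By (1) and Markov's inequality, the other zeros contribute at most $y/\tau=o(s)$ in expectation. Also $\mathbb E\xi^2=O(s^2\sqrt\tau/n)=o(s^2)$. Hence
$$N/n'\ge U_r^y(c)-o(s)\qquad\text{with probability }1-o(1).$$
It remains to prove that $U_r^y(c)\ge\Gamma(a,b)-o(s)$. Note that $\ln c=b+o(s)$.

*Case 1: $a/s\to0$.* Since $y/s\to\infty$, Lemma 3.3 gives
$$U_r^y(c)\ge W(c)-o(1)\ge b/D-o(s)=\Gamma(a,b)-o(s).$$

*Case 2: $a/s$ has a positive limit.* Then $a\to\infty$ and $s=O(\ln\ln n)$, so $y=n^{1/4+o(1)}$. By (8), $g=F^{(r-1)}(y)=\Theta(e^a)$. The first inequality in (6) gives
$$U_r^y(c)\ge m+gP_0(G)+cP_1(G^c)$$
for some $m$ and some event $G$ of the form "at least $j$ answers are 1".

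We may assume that the left side is $O(s)$. Then
$$m=O(s),\qquad P_0(G)=O(se^{-a}),\qquad P_1(G^c)=O(K^3e^{-b}).$$
Both probabilities tend to 0. Hence $m\to\infty$, and by the central limit theorem $\theta=j/m$ eventually lies in $(\varepsilon,1-\varepsilon)$.

We use the standard estimate $\Pr[\mathrm{Bin}(m,p)=j]\ge e^{-m\,d(j/m\|p)}/(m+1)$. Under $P_1$, the probabilities of exactly $j-1$ and exactly $j$ ones are within a constant factor of each other. It follows that
$$m\,d(\theta\|\varepsilon)\ge a-o(s),\qquad m\,d(\theta\|1-\varepsilon)\ge b-o(s).$$
By continuity and homogeneity, $m\ge\Gamma(a,b)-o(s)$. This proves Theorem 1.2. ∎

## 6 Further Work

When $r=\log^*n+O(1)$, our answer is given by the recursion (2), and we do not know a closed form. For $r=1$ we obtain two terms of the expansion, but not an additive $o(n)$ estimate.

Theorem 1.2 leaves out symmetric functions with $k=\Theta(n)$, where the queries spent on ones are no longer negligible. It would also be interesting to find an analogue of Lemma 3.1 for noisy comparison trees, in which one answer carries information about two variables.
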